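# A short convergence proof for the viscosity Cesàro mean method for split generalized vector equilibrium and fixed point problems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazmi, Rizvi and Farid proposed a viscosity Cesàro mean method for a split generalized vector equilibrium problem and a common fixed point problem on compact convex subsets of Hilbert spaces. We give a short proof of their strong convergence theorem, under their assumptions on the bimappings and weaker conditions on the parameters. It consists of one inequality and one compactness argument. It covers a finite family of nonexpansive mappings, averaged with fixed equal weights or listed periodically, and the powers of one nonexpansive mapping. For an arbitrary sequence of mappings the statement is false. We give a condition on the sequence that is necessary and sufficient for it to hold for all admissible data.

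**Keywords:** Split generalized vector equilibrium problem; Fixed point problem; Nonexpansive mapping; Viscosity approximation; Cesàro mean

**Mathematics Subject Classification:** 47H09; 47H10; 47J25

## 1. Introduction

In what follows, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty compact convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is a bounded linear operator. A real Hausdorff topological vector space $Y$ is ordered by a pointed closed convex cone $P$, and $e\in P\setminus\{0\}$ is fixed.

The equilibrium problem of Blum and Oettli [1] asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Kazmi and Rizvi [2] studied two such problems coupled by $A$, and Kazmi, Rizvi and Farid [3] passed to vector-valued data. Given $F_1:C\times C\to Y$, $\phi_1:C\to Y$, $F_2:Q\times Q\to Y$ and $\phi_2:Q\to Y$, their *split generalized vector equilibrium problem* asks for $p\in C$ with $Ap\in Q$ and

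$$F_1(p,y)+\phi_1(y)-\phi_1(p)\in P\quad\forall y\in C,\tag{1.1}$$

$$F_2(Ap,y)+\phi_2(y)-\phi_2(Ap)\in P\quad\forall y\in Q.\tag{1.2}$$

Let $\Gamma$ be its solution set. Given also nonexpansive mappings $T^i:C\to C$, the aim is to approximate a point of

$$\Theta=\Gamma\cap\bigcap_{i\ge0}\operatorname{Fix}(T^i).$$

The method of [3], recalled in (3.1) below, combines the resolvents of Shan and Huang [4], a viscosity step of Marino–Xu type [5], and the Cesàro means

$$t_n=\frac1{n+1}\sum_{i=0}^nT^i,\tag{1.3}$$

in the manner of Shimizu and Takahashi [6]. Theorem 3.1 of [3] asserts its strong convergence to a point of $\Theta$. That paper speaks of a finite family, but uses $n$ both for the last index of the family and for the iteration counter. We treat the three natural readings together:

- **(a)** the family is $T^0,\dots,T^N$, and (1.3) means $t_n=\frac1{N+1}\sum_{i=0}^NT^i$;
- **(b)** the family $T^0,\dots,T^N$ is listed periodically in (1.3), that is, $T^{i+N+1}=T^i$;
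- **(c)** $T^i$ is the $i$th power of one nonexpansive mapping $T$.

One could also allow an arbitrary sequence $\{T^i\}$ in (1.3). The assertion is then false (Example 4.1), and we determine exactly the sequences for which it holds (Theorem 3.1 and Proposition 3.1).

The argument in [3] compares resolvents with different parameters and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [7]. It then proves three further asymptotic estimates, identifies weak cluster points by Opial's condition and a Minty-type argument, and ends with Xu's lemma [8].

The shortest alternative we know goes through the theory of strongly quasinonexpansive sequences; see Aoyama and Kohsaka [9], and Aoyama [10] for a simplification of another theorem by this route. There one verifies the hypotheses for the composed operators, reduces the scheme to a standard one (compare [11]), and applies a general convergence theorem. The usual proofs of such theorems combine Xu's lemma with the subsequence technique of Maingé [12]; see also [13]. A related sequence lemma is used in $\mathbb R^n$ by Barros et al. [14, Lemma 3.1].

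Our proof needs no asymptotic regularity step, weak convergence, ergodic theorem or auxiliary lemma on real sequences. We show directly that each sufficiently late iteration either lands in a prescribed ball around the solution or lowers the squared distance to it by a fixed multiple of the step size. The compactness assumed in [3] makes this a single passage to the limit. We make no claim for noncompact sets.

The ingredients have precedents. Decrease outside a ball is a classical device for subgradient methods [15, Chapter 2]. Examining only the indices at which the distance fails to decrease is the idea behind [12–14]. The norm estimates in Step 2 below are standard for split problems (compare [2]). Our contribution is their combination into a direct proof, together with the exact condition on the family.

## 2. Preliminaries

We use three textbook facts in a real Hilbert space $H$. The fixed point set of a nonexpansive mapping on a closed convex set is closed and convex. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z=P_Kx$ if and only if $z\in K$ and $\langle x-z,p-z\rangle\le0$ for all $p\in K$. Finally,

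$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** A mapping $g:K\to Y$ on a convex set is *proper $P$-quasiconvex* if, for each point $u$ of a segment $[y_1,y_2]\subseteq K$, at least one of $g(y_1),g(y_2)$ lies in $g(u)+P$. By induction, the same then holds for a convex combination $u$ of finitely many points.

The next result is needed only to show that the iteration is defined.

**Lemma 2.1** (Fan [16]). *Let $K\subseteq H$ be nonempty, compact and convex, and let $M(y)$, $y\in K$, be closed subsets of $K$. If $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_iM(y_i)$ for all $y_1,\dots,y_m\in K$, then $\bigcap_{y\in K}M(y)\ne\emptyset$.*

Let $K\subseteq H$ be nonempty, compact and convex, and let $F:K\times K\to Y$ and $\phi:K\to Y$. For $r>0$ and $x\in H$, put

$$G_{r,x}(u,y)=F(u,y)+\phi(y)-\phi(u)+\tfrac1r\langle y-u,u-x\rangle e.$$

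**Assumption 2.1.** For all $u,y\in K$, $x\in H$ and $r>0$:

1. $F(u,u)\in P$ and $F(u,y)+F(y,u)\in-P$;
2. $F(\cdot,y)$ and $\phi$ are continuous;
3. $G_{r,x}(u,\cdot)$ is proper $P$-quasiconvex.

All three conditions follow from Assumption 2.1 of [3], since a weakly continuous $\phi$ is continuous. Let $S$ be the set of $p\in K$ such that $F(p,y)+\phi(y)-\phi(p)\in P$ for all $y\in K$. The following resolvent properties are known (see [4], and [17] for the scalar case). We prove them for completeness.

**Lemma 2.2.** *Under Assumption 2.1 the following hold.*

(i) *For $r>0$ and $x\in H$ there is exactly one point $u=J_rx\in K$ with $G_{r,x}(u,y)\in P$ for all $y\in K$.*

(ii) *$S$ is closed and convex, and $\langle x-J_rx,J_rx-p\rangle\ge0$ for all $x\in H$ and $p\in S$.*

(iii) *If $x_k\to w$, $J_{r_k}x_k\to w$ and $\liminf r_k>0$, then $w\in S$.*

*Proof.* The sets $M(y)=\{u\in K:G_{r,x}(u,y)\in P\}$ are closed. If $u\in\operatorname{conv}\{y_1,\dots,y_m\}$, then $G_{r,x}(u,y_i)\in G_{r,x}(u,u)+P\subseteq P$ for some $i$. So $u$ in (i) exists by Lemma 2.1.

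Let $u,u'$ be such points for $x,x'$. Add $G_{r,x}(u,u')\in P$, $G_{r,x'}(u',u)\in P$ and $-F(u,u')-F(u',u)\in P$. Since $e\notin-P$, the resulting coefficient of $e$ is nonnegative:

$$\langle u-u',(x-u)-(x'-u')\rangle\ge0.\tag{2.2}$$

Hence $\|u-u'\|\le\|x-x'\|$, so $J_r$ is single-valued and nonexpansive. By definition $\operatorname{Fix}(J_r)=S$. Thus $S$ is closed and convex, and (2.2) with $x'=u'=p$ completes (ii).

For (iii), let $k\to\infty$ in $G_{r_k,x_k}(J_{r_k}x_k,y)\in P$. The coefficient of $e$ tends to $0$, and $P$ is closed. $\square$

**Notation.** We write $J_{j,r}$ for the resolvent of $(F_j,\phi_j)$, $j=1,2$; it is $T_r^{(F_j,\phi_j)}$ in [3]. We put $L=\|A\|^2$, the spectral radius of $A^*A$. All limits in $H_1$ and $H_2$ are norm limits.

## 3. Main result

Each $t_n$ is a nonexpansive self-mapping of $C$ that fixes the points of $\Theta$. The only other property we need is

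$$w\in\Gamma\ \text{ and }\ \liminf_{n\to\infty}\|w-t_nw\|=0\quad\Longrightarrow\quad w\in\Theta.\tag{R}$$

This is a pointwise relative of condition (Z) in [9]. It is automatic in the three cases of Section 1. For (a) this goes back to Bruck [18], and for (c) it also follows from the lemma on Cesàro means in [6]. One computation handles all three.

**Lemma 3.1.** *If $\Theta\neq\emptyset$, then* (R) *holds in each of the cases* (a), (b), (c).

*Proof.* Let $w$ satisfy the premise of (R), fix $p\in\Theta$, and put $b_i=\|w-T^iw\|^2$. Expanding $\|T^iw-p\|^2\le\|w-p\|^2$ gives

$$b_i\le2\langle w-T^iw,w-p\rangle.$$

So the mean of the $b_i$ over the indices in $t_n$ is at most $2\|w-t_nw\|\,\|w-p\|$, and these means have lower limit $0$.

In cases (a) and (b) the means tend to $(b_0+\dots+b_N)/(N+1)$, so every $b_i$ is zero. In case (c),

$$\|w-Tw\|\le\|w-T^{i+1}w\|+\|T^iw-w\|,$$

so $b_1\le2(b_i+b_{i+1})$. Summing gives $nb_1\le4\sum_{i=0}^nb_i$, and hence $b_1=0$. $\square$

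**Theorem 3.1.** *Let $C,Q$ be nonempty, compact and convex, let $(F_1,\phi_1)$ and $(F_2,\phi_2)$ satisfy Assumption 2.1, and let $T^i:C\to C$ be nonexpansive with $\Theta\ne\emptyset$. Suppose that* (a), (b) *or* (c) *holds or, more generally, that* (R) *holds.*

*Let $f:H_1\to H_1$ be a contraction with constant $\alpha\in(0,1)$. Let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and let $0<\gamma<\bar\gamma/\alpha$. Let $\delta>0$ with $\delta L<2$, and let $\{e_n\}\subset H_1$ be bounded. Starting from $x_0\in C$, define*

$$\begin{cases}u_n=J_{1,r_n}\big(x_n+\delta A^*(J_{2,r_n}-I)Ax_n\big),\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)t_nu_n+\gamma_ne_n,\end{cases}\tag{3.1}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $r_n>0$ satisfy*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\gamma_n/\alpha_n\to0$;*

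(iii) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iv) *$\liminf r_n>0$.*

*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Theta(I-B+\gamma f)z$.*

*Proof.* Put $D=B-\gamma f$ and $\mu=\bar\gamma-\gamma\alpha>0$. Then $D$ is Lipschitz and $\langle Dx-Dy,x-y\rangle\ge\mu\|x-y\|^2$. The set $\Theta$ is closed and convex, so $P_\Theta(I-\tau D)$ is a contraction for small $\tau>0$. For every $\tau>0$, its fixed points are the points $z\in\Theta$ with $\langle Dz,w-z\rangle\ge0$ for all $w\in\Theta$. Thus $z$ exists and is unique, and

$$\langle Dw,w-z\rangle\ge\mu\|w-z\|^2\qquad\forall w\in\Theta.\tag{3.2}$$

Set

$$s_n=(I-J_{2,r_n})Ax_n,\qquad q_n=x_n-\delta A^*s_n,\qquad v_n=t_nu_n,\qquad a_n=\|x_n-z\|^2.$$

Then $u_n=J_{1,r_n}q_n$ and $x_{n+1}=y_n-\alpha_nd_n$, where

$$y_n=\beta_nx_n+(1-\beta_n)v_n,\qquad d_n=Bv_n-\gamma f(x_n)-\frac{\gamma_n}{\alpha_n}e_n.$$

*Step 1: boundedness.* Since $v_n\in C$, (3.1) gives $\|x_{n+1}\|\le(\beta_n+\alpha_n\gamma\alpha)\|x_n\|+M$ for a constant $M$. The coefficient has upper limit less than $1$. Hence $\{x_n\}$ is bounded, and so is $\{d_n\}$.

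*Step 2: the inequality.* Lemma 2.2(ii) gives $\langle s_n,Ax_n-Az\rangle\ge\|s_n\|^2$ and $\langle q_n-u_n,u_n-z\rangle\ge0$. Expanding squares, we get

$$\|u_n-z\|^2+\|q_n-u_n\|^2\le\|q_n-z\|^2\le a_n-\delta(2-\delta L)\|s_n\|^2.\tag{3.3}$$

As $\|v_n-z\|\le\|u_n-z\|$, identity (2.1) yields $\|y_n-z\|^2\le a_n-\rho_n$, where

$$\rho_n=(1-\beta_n)\Big(\delta(2-\delta L)\|s_n\|^2+\|q_n-u_n\|^2+\beta_n\|x_n-v_n\|^2\Big).$$

Substituting $y_n-z=(x_{n+1}-z)+\alpha_nd_n$ and dropping $\alpha_n^2\|d_n\|^2$, we obtain

$$\rho_n+2\alpha_n\langle d_n,x_{n+1}-z\rangle\le a_n-a_{n+1}.\tag{3.4}$$

*Step 3: convergence.* Fix $\varepsilon>0$. We claim that

$$a_{n+1}\le\max\{\varepsilon,\ a_n-\mu\varepsilon\alpha_n\}\qquad\text{for all large }n.\tag{3.5}$$

Otherwise, by (3.4), there is a subsequence along which

$$a_{n+1}>\varepsilon\qquad\text{and}\qquad\rho_n+2\alpha_n\langle d_n,x_{n+1}-z\rangle<\mu\varepsilon\alpha_n.\tag{3.6}$$

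By compactness we may assume that $u_n\to w\in C$ along it. The following limits are taken along this subsequence.

By Step 1 and (3.6), $\rho_n\to0$. So $s_n$, $q_n-u_n$ and $x_n-v_n$ tend to $0$, by (iii). Consequently $q_n$, $x_n$, $v_n$ and $x_{n+1}$ all tend to $w$, and $d_n\to Dw$ by (ii). Lemma 2.2(iii), applied to $q_n$ and to $Ax_n$, gives $w\in\Gamma$. Moreover,

$$\|w-t_nw\|\le\|w-v_n\|+\|u_n-w\|\to0,$$

so $w\in\Theta$ by (R). Now drop $\rho_n\ge0$ in (3.6), divide by $\alpha_n$, and pass to the limit:

$$\|w-z\|^2\ge\varepsilon,\qquad\langle Dw,w-z\rangle\le\mu\varepsilon/2.$$

This contradicts (3.2), and (3.5) is proved.

Since $\sum\alpha_n=\infty$ and $a_n\ge0$, the inequality $a_{n+1}\le a_n-\mu\varepsilon\alpha_n$ cannot hold for all large $n$. So $a_m\le\varepsilon$ for some $m$ in the range of (3.5), and (3.5) then keeps $a_n\le\varepsilon$ for all $n\ge m$. As $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

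**Remark 3.1.** Theorem 3.1 contains [3, Theorem 3.1] in each of the readings (a)–(c). It does not need the hypotheses $|r_{n+1}-r_n|\to0$, $\bar\gamma/\alpha<\gamma+1/\alpha$ or $B=B^*$, and it enlarges the range of $\delta$ from $(0,1/L)$ to $(0,2/L)$. We include $i=0$ in the definition of $\Theta$, as the proof in [3] does.

The text of [3] does not exclude $e=0$. In that case the resolvent returns the whole solution set, so (3.1) defines a sequence only if that set is a single point. Then $u_n=z$ and $x_{n+1}-z=\beta_n(x_n-z)-\alpha_nd_n$, and Step 1 with (i) and (iii) again gives $x_n\to z$.

The next result is not used above. It shows that no family for which the assertion of [3] is true has been left out.

**Proposition 3.1.** *Let $C$, $Q$, $(F_j,\phi_j)$ and $T^i$ be as in Theorem 3.1, but suppose that* (R) *fails. Then the remaining data can be chosen, subject to all the conditions of Theorem 3.1 and the additional ones of* [3]*, so that $\{x_n\}$ has a cluster point outside $\Theta$.*

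*Proof.* Take $w\in\Gamma\setminus\Theta$ such that $\theta_n=\|w-t_nw\|$ has lower limit $0$, and put $\Delta=\operatorname{diam}C$. Since $|\theta_{n+1}-\theta_n|\le\Delta/(n+2)$, there are disjoint blocks $I_2,I_3,\dots$, with $I_k$ consisting of $k^2$ consecutive integers, such that $\theta_n\le k^{-2}$ on $I_k$.

Let $\alpha_n=1/k$ on $I_k$ and $\alpha_n=1/(n+2)$ elsewhere. Choose

$$f\equiv w,\quad B=I,\quad\gamma=\bar\gamma=r_n=1,\quad\alpha=\beta_n=\tfrac12,\quad\gamma_n=\alpha_n^2,\quad e_n=0,$$

and any $\delta>0$ with $\delta L<1$. These data are admissible, and $x_n\in C$ by convexity. Inequality (3.3) is valid with any point of $\Gamma$ in place of $z$, so $\|u_n-w\|\le\|x_n-w\|$. Therefore

$$\|x_{n+1}-w\|\le(1-\alpha_n)\|x_n-w\|+\theta_n.$$

Iterating over $I_k$ shows that the iterate following this block is within $(1-1/k)^{k^2}\Delta+1/k$ of $w$. This bound tends to $0$. $\square$

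## 4. Numerical example

The following instance can be computed exactly. It shows that an arbitrary sequence $\{T^i\}$ cannot be allowed, even one with only two distinct members.

**Example 4.1.** Let $H_1=H_2=Y=\mathbb R$, $P=[0,\infty)$, $e=1$, $C=Q=[0,1]$, $F_j=0$, $\phi_j=0$ and $A=B=I$. Both resolvents are the projection onto $[0,1]$, and $\Gamma=[0,1]$. Take

$$f\equiv1,\quad\gamma=\bar\gamma=r_n=1,\quad\alpha=\delta=\beta_n=\tfrac12,\quad\alpha_n=\tfrac1{n+3},\quad\gamma_n=\alpha_n^2,\quad e_n=0,\quad x_0=\tfrac13.$$

Let $T^0=T^1=0$ and $T^i=I$ for $i\ge2$, so that $\Theta=\{0\}$. Then $u_n=x_n$, $x_1=\frac12$, and $t_n=\frac{n-1}{n+1}I$ for $n\ge1$. Scheme (3.1) becomes

$$x_{n+1}=\frac{1+(n+1)x_n}{n+3},\qquad n\ge1.$$

Hence $x_n=\frac12\notin\Theta$ for every $n\ge1$. If the same two mappings are listed alternately, case (b) applies and Theorem 3.1 gives $x_n\to0$.
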